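# Quasi-Monte Carlo rates for learning correlated equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a correlated equilibrium from payoff queries is an optimization problem whose constraints are integrals. The standard method is a no-regret dynamic, which handles those integrals by Monte Carlo (MC) averaging. With $n$ players and two actions each, it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ queries, where a query evaluates one pure profile and the unilateral deviations from it. We replace the average by a randomized rule with quasi-Monte Carlo accuracy and obtain $O(\sqrt n\,\varepsilon^{-1}\log(n/\varepsilon))$ queries. A matching lower bound shows that the query complexity is $\min\{\varepsilon^{-2},\sqrt n/\varepsilon,2^n\}$ up to logarithmic factors. The construction also answers two open problems of Hart and Nisan. An exact equilibrium needs exponentially many queries even if all payoffs are $0$ or $1$, the algorithm may err, and the size of its output is not charged.

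## 1 Introduction

A correlated equilibrium (Aumann, 1974) is a distribution over action profiles under which certain expectations are not positive. Consider $n$ players with $m\ge2$ actions each and payoffs $u_i(a)\in[0,1]$. For player $i$ and actions $k\ne l$, put
$$r_{ikl}(a)=1\{a_i=k\}\bigl(u_i(l,a_{-i})-u_i(a)\bigr).$$
These regrets form a vector $r(a)\in[-1,1]^d$ with $d=nm(m-1)$. The task is to find a distribution $x$ with
$$\mathbb E_{a\sim x}\,r_j(a)\le\varepsilon\quad\text{for } j=1,\dots,d.\tag{1}$$
We call such an $x$ an $\varepsilon$-CE. There are $m^n$ profiles, so a learner can evaluate very few of them.

No-regret dynamics (Hart and Mas-Colell, 2000; Cesa-Bianchi and Lugosi, 2006) solve (1) by a stochastic first order method. They draw one profile per step and return the plain average of the draws. The error after $K$ steps has the MC order $K^{-1/2}$. Hart and Nisan (2018, Section 2(c)) regard this speed as essentially optimal, because it matches the size of an $\varepsilon$-CE obtained by sampling from a known equilibrium.

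Liu and Owen (2021) studied a different stochastic optimization problem, variational Bayes. They showed that a quasi-Newton method with fresh samples at each step has an error floor set by its integration error. They then lowered the floor by replacing MC with randomized quasi-Monte Carlo (RQMC). We ask, analogously, whether the $\varepsilon^{-2}$ in equilibrium learning comes from the integration rule, and whether a rule with error of order $1/K$ would remove it.

We show that this is so once $\varepsilon<n^{-1/2}$, and that no further gain is possible. For $m=2$, the optimal cost is
$$\min\{\varepsilon^{-2},\ \sqrt n/\varepsilon,\ 2^n\}\tag{2}$$
up to powers of $\log(n/\varepsilon)$. Both bounds can be described in terms of integration. For the upper bound we adapt an integration rule to the $d$ functions in (1). For the lower bound we build games in which every equilibrium is an accurate integration rule for functions concentrated on a hidden scrambled net.

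The nearest earlier work is Hart and Nisan (2018). Their Theorem B says that a randomized algorithm for an exact equilibrium has cost $2^{\Omega(n)}$. It uses payoffs with $\Omega(n)$ bits and charges for the support of the output. Their Open Problem 2 asks whether that charge can be dropped for algorithms that may err. Their Open Problem 3 asks whether payoffs in $\{0,1\}$ suffice. We answer both affirmatively with one family of games.

Section 2 gives the query model and reviews earlier work. Section 3 describes the sampling rule and the algorithm. Section 4 has the upper bound in Theorem 4.1 and the lower bound in Theorem 4.2. Section 5 treats exact equilibria, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Learning from payoff queries

### 2.1 Queries and cost

A *query* names a profile $a$ and returns $u_i(l,a_{-i})$ for every $i$ and $l$. This is what the players collectively see in one round of a no-regret dynamic. Hart and Nisan define a weaker *profile query*, which returns only $u_1(a),\dots,u_n(a)$. Our lower bounds therefore hold for profile queries too. When $m=2$, one query can be simulated by $n+1$ profile queries.

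Following Hart and Nisan, the *cost* of a run is its number of queries plus the support size of its output. We write $Q(n,\varepsilon)$ for the smallest worst case expected cost of an algorithm that returns an $\varepsilon$-CE with probability at least $1/2$ in every game with $n$ players and $m=2$.

### 2.2 Regret dynamics and cutting planes

Let $\Delta$ be the probability simplex in $\mathbb R^d$. Given $y\in\Delta$, let $x_i$ be a stationary distribution of the chain that jumps from $k$ to $l$ at rate $y_{ikl}$. Let $x(y)$ be the product of the $x_i$. If $\bar u_{il}$ is the expected payoff of action $l$ against $x(y)$, then
$$\mathbb E_{a\sim x(y)}\,y^\top r(a)=\sum_i\sum_l\bar u_{il}\Bigl(\sum_{k\ne l}x_{ik}y_{ikl}-x_{il}\sum_{k\ne l}y_{ilk}\Bigr)=0.\tag{3}$$
This identity is due to Hart and Schmeidler (1989). Sampling from $x(y)$ takes no queries.

No-regret dynamics update $y$ by small steps and sample from $x(y)$. Papadimitriou and Roughgarden (2008) and Jiang and Leyton-Brown (2015) instead use (3) to generate cuts for the ellipsoid method. They find exact equilibria, but they need exact expectations under product distributions.

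### 2.3 Literature review

For $m=2$, no-regret dynamics give $Q(n,\varepsilon)=O(\varepsilon^{-2}\log n)$ (Cesa-Bianchi and Lugosi, 2006, Remark 7.6). Goldberg and Roth (2014) determine the dependence on $n$ for fixed $\varepsilon$. Peng and Rubinstein (2024) improve the dependence on $m$ for fixed $\varepsilon$. Deterministic algorithms need exponentially many queries (Babichenko and Barman, 2015; Hart and Nisan, 2018). Fearnley et al. (2015) study payoff queries for Nash equilibria.

Optimistic dynamics converge at rate $\log(K)/K$ (Anagnostides et al., 2022), and recently at rate $1/K$ for external regret (Liu, Farina and Ozdaglar, 2026; Abbadi et al., 2026). They also need exact expected payoffs, and estimating those by MC brings back the factor $\varepsilon^{-2}$. We know of no published query bound that is polynomial in $n$ and has an exponent of $1/\varepsilon$ below $2$.

Small equilibria are usually constructed by independent sampling (Althöfer, 1994; Lipton and Young, 1994; Babichenko et al., 2014). Building an integration rule by reweighting a random sample is studied by Hayakawa et al. (2023). Our algorithm is a weighted, stochastic form of the center of gravity method (Levin, 1965; Newman, 1965).

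## 3 Reweighted and scrambled sampling

Scrambled nets (Owen, 1995) are random point sets whose points are individually uniform and collectively well spread. In dimension one, a scrambled net of size $K$, a power of $2$, has one independent uniform point in each interval $[(j-1)/K,j/K)$. It integrates a bounded step function with $d$ jumps with root mean squared error $O(\sqrt d/K)$.

The regrets are arbitrary functions of $n$ actions, so they lack the low effective dimension that would let an $n$-dimensional net reach such a rate. We proceed in two stages. The first reweights the sampled profiles and ends with a rule on at most $d+1$ of them. The regrets then become step functions of one variable. The second stage applies a one-dimensional scrambled net to get equal weights.

The first stage needs the right profiles to be sampled. To steer it, we put on $\Delta$ the probability measure
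$$\pi(\mathrm dy)\propto e^{dH(y)}\,\mathrm dy,\qquad H(y)=-\sum_{j=1}^d y_j\log y_j.$$
Under a uniform measure, a cut past the centroid removes a constant fraction of the mass. Under $\pi$, a cut of depth $\gamma$ also leaves at most a fraction $e^{-0.4\sqrt d\,\gamma}$. A rare deep cut is then worth as much as many shallow ones, and only the expected depth matters. Identity (3) controls that expectation.

**Algorithm 1**

*Input:* accuracy $\varepsilon$, batch size $n_g$, output size $K$.

1. Set $Y_0=\Delta$.
2. For $t=1,2,\dots$:
   - Let $y_t$ be the mean of $\pi(\cdot\mid Y_{t-1})$.
   - Draw a fresh MC or RQMC sample of $n_g$ profiles, each distributed as $x(y_t)$ given the past. Query them, and let $\bar r_t$ be the average of their regret vectors.
   - If some convex combination of $\bar r_1,\dots,\bar r_t$ has all coordinates at most $\varepsilon$, set $\tau=t$ and go to step 3.
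   - Set $Y_t=\{y\in Y_{t-1}:y^\top\bar r_t\ge\varepsilon/2\}$.
3. By Carathéodory's theorem, write that combination as $\mathbb E_{\hat x}\,r$, where $\hat x$ is supported on at most $d+1$ queried profiles.
4. Order those profiles and pass a one-dimensional scrambled net of size $K$ through the quantile function of $\hat x$. Let $\hat x_K$ be the resulting equal weight distribution.

*Output:* $\hat x$ and $\hat x_K$.

## 4 Theoretical guarantees

The upper bound uses only the following properties of the problem.

**Assumption 1.**

(a) *Bounded integrand.* The function $r$ takes values in $[-1,1]^d$, with $d\ge2$.

(b) *Sampling oracle.* For each $y\in\Delta$ we can sample from a distribution $x(y)$ with $\mathbb E_{x(y)}\,y^\top r\le0$.

By (3), every game satisfies Assumption 1.

**Theorem 4.1** (Upper bound). *Let Assumption 1 hold and let $0<\varepsilon\le1$. Then $\hat x$ satisfies (1), and for every $n_g\ge1$,*
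$$\mathbb E\,\tau\le\frac{7\sqrt d}{\varepsilon}\log\frac{4d}{\varepsilon}.\tag{4}$$
*If the variance of $y_t^\top\bar r_t$ given the past is always at most $M$, then also*
$$\mathbb E\,\tau\le3d\Bigl(1+\frac{4M}{\varepsilon^2}\Bigr)\log\frac{4d}{\varepsilon}.\tag{5}$$
*If $K\ge\sqrt{2d\log(2d)}/\varepsilon$, then with probability at least $1/2$ the rule $\hat x_K$ satisfies (1) with $2\varepsilon$ in place of $\varepsilon$.*

**Proof.** See Section A.1. ∎

**Remark 4.1.** Taking $n_g=1$ and $m=2$ gives $Q(n,\varepsilon)=O(\sqrt n\,\varepsilon^{-1}\log(n/\varepsilon))$. For general $m$ the leading factor is $m\sqrt n$. The rule $\hat x_K$ can be checked and redrawn without further queries.

**Remark 4.2.** Bound (5) is the counterpart of the variance term of Liu and Owen (2021). Whenever RQMC brings $M$ down to order $\varepsilon^2$, the number of iterations is logarithmic in $1/\varepsilon$. Bound (4) needs no such favorable structure.

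The next theorem shows that Algorithm 1 and no-regret dynamics together are optimal.

**Theorem 4.2** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $2^{-n/2}\le\varepsilon\le1/2$, and put $L=\log_2(1/\varepsilon)$ and $U=\min\{\varepsilon^{-2},\sqrt n/\varepsilon\}$.*

*(a) $Q(n,\varepsilon)\ge cU/L^9$.*

*(b) In some game with $n$ players and $m=2$, every $\varepsilon$-CE has support size at least $c\min\{n,\varepsilon^{-2}\}/L^8$. In the same game, every $\varepsilon$-CE that is an equal weight average of $K$ profiles, repetitions allowed, has $K\ge cU/L^8$.*

**Proof.** See Section A.2. ∎

**Remark 4.3.** Both parts of (b) are tight up to logarithmic factors. Carathéodory's theorem gives support $2n+1$, independent sampling gives $K=O(\varepsilon^{-2}\log n)$, and step 4 gives $K=O(\sqrt{n\log n}/\varepsilon)$. Thus finding an $\varepsilon$-CE of an unknown game costs about as much, in the worst case, as listing an equal weight one for a known game.

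## 5 Exact equilibria

In this section only queries are counted. The output may be any distribution, in any representation, and it need only be correct with probability $1/2$. All games have $m=2$.

**Theorem 5.1** (Free output and binary payoffs).

*(a) Let $1\le k\le n-3$ and $0\le\varepsilon\le2^{-k}/(132k^4)$. Finding an $\varepsilon$-CE requires at least $2^k/(8(k+1))$ expected queries in the worst case. In particular, for $n\ge4$ an exact equilibrium requires at least $2^n/(64n)$.*

*(b) Finding an exact equilibrium of a game with payoffs in $\{0,1\}$ requires $2^{n/2-O(\log^2n)}$ expected queries in the worst case.*

**Proof.** See Section A.3. ∎

**Remark 5.1.** Part (b) settles Open Problems 2 and 3 of Hart and Nisan (2018) simultaneously. Part (a) gives the optimal exponent in their Theorem B, since $2^n$ queries reveal the whole game.

**Remark 5.2.** When $\varepsilon<2^{-n/2}$, the number $n$ is itself a logarithmic factor. Part (a) then gives the lower bound $\min\{1/\varepsilon,2^n\}$ up to such factors. This completes (2).

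## 6 Discussion

No-regret dynamics are optimal for learning a correlated equilibrium, up to logarithms, while $\varepsilon$ is above $n^{-1/2}$. At higher accuracy their MC average is the bottleneck. A better integration rule then gives error of order $\sqrt n/K$, and no method improves on that until it has read nearly the whole game.

Several things are not settled here. For the weaker profile queries we determine the exponent of $\varepsilon$, but our bounds on the dependence on $n$ differ by a factor of $n$. When the output is free, our lower bound is $1/\varepsilon$ without the factor $\sqrt n$. We have no matching lower bound in $m$, and we have not optimized the logarithms.

We have counted queries and not arithmetic. The centroids in Algorithm 1 could be approximated by random walks, as in Bertsimas and Vempala (2004), but we have not analyzed that version.

## Appendix A: Proofs of the main theorems

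The view of a binary game as a flow on the cube comes from Hart and Nisan (2018). Lemma 2 is the Haar decomposition that Owen (1997) uses for scrambled nets. Lemma 3 combines routing through a random intermediate vertex (Valiant and Brebner, 1981) with a comparison of two inputs in the style of Aaronson (2006). The use of Walsh functions follows the Hadamard lower bound in discrepancy theory (see Spencer, 1985).

### A.1 Proof of Theorem 4.1

We use three standard facts.

- Marginals and survival functions of log-concave densities are log-concave (Prékopa, 1973).
- A density on $\mathbb R$ equal to $e^{-dz^2/2}$ times a log-concave function has variance at most $1/d$ (Brascamp and Lieb, 1976).
- A real variable $Z$ with a log-concave density has $1/e\le\Pr(Z\ge\mathbb EZ)\le1-1/e$ (Lovász and Vempala, 2007).

**Lemma 1.** *Let $Y\subseteq\Delta$ be convex with $\pi(Y)>0$, and let $\bar y$ be the mean of $\pi(\cdot\mid Y)$. For $r\in[-1,1]^d$ and $\gamma>0$,*
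$$\pi\bigl(y^\top r\ge\bar y^\top r+\gamma\mid Y\bigr)\le\exp\bigl(-\max\{0.45,\ 0.4\sqrt d\,\gamma\}\bigr).$$

**Proof.** Let $Z=y^\top r$ for $y\sim\pi(\cdot\mid Y)$. If $Z$ is constant, the probability is zero, so assume that it is not.

The function $-H(y)-(y^\top r)^2/2$ is convex on $\Delta$. Indeed, its second derivative in direction $\eta$ is $\sum_j\eta_j^2/y_j-(\eta^\top r)^2$, and Cauchy–Schwarz gives
$$(\eta^\top r)^2\le\sum_j\frac{\eta_j^2}{y_j}\sum_jy_jr_j^2\le\sum_j\frac{\eta_j^2}{y_j}.$$
By the first fact, the density of $Z$ is $e^{-dz^2/2}$ times a log-concave function. By the second, its standard deviation satisfies $\sigma\le d^{-1/2}$.

Put $\phi(t)=-\log\Pr(Z\ge\mathbb EZ+t\sigma)$. This function is convex and nondecreasing, and the third fact gives $0.45\le\phi(0)\le1$. Cantelli's inequality gives $\phi(t)\ge\log(1+t^2)$. We check that $\phi(t)\ge0.4t$ in three ranges.

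- For $0\le t\le1$, $\phi(t)\ge0.45\ge0.4t$.
- For $1\le t\le3$, $\phi(t)\ge\log(1+t^2)\ge0.4t$.
- For $t\ge3$, convexity gives $\phi(t)\ge(\phi(3)-\phi(0))t/3\ge(\log10-1)t/3\ge0.4t$.

Taking $t=\gamma/\sigma\ge\sqrt d\,\gamma$ proves the lemma. ∎

We turn to the theorem. The rule $\hat x$ satisfies (1) by construction.

Suppose that $1\le t<\tau$. By the minimax theorem, some $y^*\in\Delta$ has $y^{*\top}\bar r_s>\varepsilon$ for all $s\le t$. Every point $y$ of $(1-\varepsilon/4)y^*+(\varepsilon/4)\Delta$ then has
$$y^\top\bar r_s\ge(1-\varepsilon/4)\varepsilon-\varepsilon/4\ge\varepsilon/2,$$
so this set lies in $Y_t$. Its relative volume is $(\varepsilon/4)^{d-1}$, and $1\le e^{dH}\le d^d$. Hence
$$-\log\pi(Y_t)\le\Lambda:=d\log(4d/\varepsilon)\quad\text{for all }t<\tau.\tag{6}$$
In particular, each $y_t$ with $t\le\tau$ is well defined.

Let $\gamma_t=(\varepsilon/2-y_t^\top\bar r_t)_+\le3/2$ be the depth of cut $t$. Lemma 1 holds for every $r$, so it applies to the realized $\bar r_t$. For $t<\tau$ it gives
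$$\log\pi(Y_{t-1})-\log\pi(Y_t)\ge\max\bigl\{0.45\cdot1\{\gamma_t>0\},\ 0.4\sqrt d\,\gamma_t\bigr\}.$$
Summing, using (6), and adding the last step, we get
$$\sum_{t\le\tau}\gamma_t\le\frac{2.5\Lambda}{\sqrt d}+\frac32\qquad\text{and}\qquad\sum_{t\le\tau}1\{\gamma_t>0\}\le\frac{\Lambda}{0.45}+1.\tag{7}$$

The event $\{t\le\tau\}$ is determined before step $t$. Given the past, $y_t^\top\bar r_t$ has mean at most zero, so $\gamma_t$ has mean at least $\varepsilon/2$. Taking expectations in the first part of (7) gives $\mathbb E\tau\le(5\Lambda/\sqrt d+3)/\varepsilon$. This implies (4), because $\Lambda/\sqrt d\ge2$.

Under the variance bound, Cantelli's inequality shows that $\gamma_t>0$ has conditional probability at least $\varepsilon^2/(\varepsilon^2+4M)$. The second part of (7) then gives (5), because $\Lambda\ge4$.

Finally, condition on $\hat x$. Its quantile function has at most $d$ jumps, so it is constant on all but at most $d$ of the $K$ intervals. For each $j$, the variable $K(\mathbb E_{\hat x_K}r_j-\mathbb E_{\hat x}r_j)$ is therefore a sum of at most $d$ independent centered terms, each with a range of length at most $2$. By Hoeffding's inequality it exceeds $\sqrt{2d\log(2d)}$ with probability at most $1/(2d)$. A union bound over $j$ finishes the proof. ∎

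### A.2 Proof of Theorem 4.2

A *flow* on $\{0,1\}^h$ is a real function $f(v,j)$, for $1\le j\le h$, with $f(v\oplus e_j,j)=-f(v,j)$. Its *divergence* is $\operatorname{div}f(v)=\sum_jf(v,j)$. We write $1_s$ for the indicator function of the vertex $s$.

**Lemma 2.** *Suppose that $\rho:\{0,1\}^h\to\mathbb R$ sums to zero. Let $\rho_j$ be its average over the first $j$ coordinates, with $\rho_0=\rho$. Then*
$$F[\rho](v,j)=\tfrac12\bigl(\rho_{j-1}(v)-\rho_{j-1}(v\oplus e_j)\bigr)$$
*is a flow with divergence $\rho$, and $|F[\rho]|\le\max|\rho|$.*

**Proof.** Antisymmetry and the bound are immediate. Also $F[\rho](v,j)=\rho_{j-1}(v)-\rho_j(v)$, and the sum over $j$ telescopes to $\rho_0-\rho_h=\rho$. ∎

We turn flows into games as follows. A *mover* is a player with actions $\{0,1\}$, a direction $j$, and a function $\varphi:\{0,1\}^h\to[-1,1]$ satisfying $\varphi(v\oplus e_j)=-\varphi(v)$. The *state* $v=v(a)$ has as its $j$th coordinate the parity of the actions of all movers with direction $j$. The mover's payoff is $\max\{0,-\varphi(v)\}$.

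By flipping its action, a mover gains exactly $\varphi(v)$. Adding its two constraints in (1) shows that every $\varepsilon$-CE $x$ satisfies
$$\mathbb E_x\,\varphi(v)\le2\varepsilon.\tag{8}$$
To *install* a flow with $|f|\le A$, we add $h$ movers with functions $f(\cdot,j)/A$. Summing (8) over them gives
$$\mathbb E_x\operatorname{div}f(v)\le2hA\varepsilon.\tag{9}$$
What a query at $a$ returns for these movers is determined by $f(v(a),\cdot)$. Unused players get payoff zero.

The next lemma hides a vertex inside a flow. To *probe* a vertex $w$ is to learn $X(w,\cdot)$.

**Lemma 3.** *Let $k\ge1$ and $N=2^k$. There is a random pair $(s,X)$, with $s$ uniform on $\{0,1\}^k$, such that $X$ is an integer flow with*
$$\operatorname{div}X=1_s-1_0\qquad\text{and}\qquad|X|\le32k^3.$$
*Any adaptive randomized algorithm that makes an expected number $q$ of probes on this input satisfies*
$$\Pr(s\text{ is probed})\le\frac{2(k+1)q}{N}+\frac18.$$

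**Proof.** Let $P(u,w)$ be the unit flow along the path from $u$ to $w$ that corrects the differing coordinates in increasing order. Its divergence is $1_u-1_w$. For each two-dimensional face $S$ of the cube, fix a unit flow $C_S$ around it. Let the $\xi_S$ be independent and uniform on $\{-D,\dots,D\}$, where $D=32k^2$. With $s$ independent of $\xi$, define
$$X=P(s,0)+\sum_S\xi_SC_S.$$
The divergence is as stated. Each edge lies in $k-1$ faces, so $|X|\le1+(k-1)D\le32k^3-2$.

Draw two more independent uniform vertices $s'$ and $w$. Put
$$X'=X+P(s',w)-P(s,w)\qquad\text{and}\qquad X''=P(s',0)+\sum_S\xi_SC_S.$$
The difference $X'-X''$ is the flow of the closed walk $s\to0\to s'\to w\to s$, which has at most $4k$ steps.

List the coordinates that this walk flips, and sort the list by adjacent transpositions. This takes at most $8k^2$ transpositions of distinct coordinates, and each changes the flow by some $\pm C_S$. Every coordinate occurs an even number of times, so the sorted walk has zero flow. Thus $X'-X''=\sum_Sz_SC_S$ for integers $z_S$ that depend only on $(s,s',w)$ and satisfy $\sum_S|z_S|\le8k^2$.

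Shifting $\xi$ by $z$ changes its law by at most $8k^2/(2D+1)\le1/8$ in total variation. Given $(s,s',w)$, the laws of $X'$ and $X''$ are therefore within $1/8$.

Let $\Pi$ and $\Pi'$ be the vertex sets of the paths from $s$ to $w$ and from $s'$ to $w$. Run the algorithm on $X$ and on $X'$ with the same coins. Probes outside $\Pi\cup\Pi'$ get the same answers, so both runs make the same first probe in $\Pi\cup\Pi'$, if there is one. Since $s\in\Pi$,
$$\Pr(\text{run on }X\text{ probes }s)\le\Pr(\text{run on }X\text{ meets }\Pi')+\Pr(\text{run on }X'\text{ meets }\Pi).$$

The set $\Pi'$ is independent of the run on $X$. It consists of the points $(w_1,\dots,w_j,s'_{j+1},\dots,s'_k)$ for $0\le j\le k$, each of which is uniform. So the first term is at most $(k+1)q/N$.

In the second term, replacing $X'$ by $X''$ changes the probability by at most $1/8$. The pair $(X'',\Pi)$ has the same law as $(X,\Pi')$. So the second term is at most $(k+1)q/N+1/8$. ∎

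We can now build the hard game. Let $B=2^\beta$ and $N=2^k$, with $\beta\ge0$ and $k\ge1$, and put $h=\beta+k$. Suppose for now that
$$2Bh\le n\qquad\text{and}\qquad132\,h^4\sqrt B\,N\varepsilon\le1.\tag{10}$$

Write a state as $(b,w)\in\{0,1\}^\beta\times\{0,1\}^k$, and call $b$ its stratum. In each stratum place an independent copy $(s_b,X_b)$ of the pair in Lemma 3, with $X_b$ extended by zero to all other edges. Read as binary expansions, the points $(b,s_b)$ form a one-dimensional scrambled net truncated to $h$ digits.

For $\omega\in\{0,1\}^\beta$, let $\chi_\omega(b)=(-1)^{\omega\cdot b}$ be the Walsh function, and define
$$\rho_\omega(b,w)=\chi_\omega(b)1\{w=0\}-\frac{1\{\omega=0\}}N,\qquad f_\omega=F[\rho_\omega]+\sum_b\chi_\omega(b)X_b.$$
Each $\rho_\omega$ sums to zero and is bounded by $1$. Hence $|f_\omega|\le33h^3$, and
$$\operatorname{div}f_\omega(b,w)=\chi_\omega(b)1\{w=s_b\}-\frac{1\{\omega=0\}}N.$$
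Install both $f_\omega$ and $-f_\omega$ for every $\omega$, with $A=33h^3$. This uses $2Bh\le n$ players.

Let $x$ be an $\varepsilon$-CE, and let $p_b$ be the probability that it gives to the state $(b,s_b)$. By (9),
$$\Bigl|\sum_b\chi_\omega(b)\Bigl(p_b-\frac1{BN}\Bigr)\Bigr|=\bigl|\mathbb E_x\operatorname{div}f_\omega\bigr|\le66h^4\varepsilon\quad\text{for every }\omega.$$
Parseval's identity and (10) give
$$\sum_b(BNp_b-1)^2\le(66h^4\varepsilon BN)^2\le B/4.$$
It follows that
$$0<p_b<\frac2{BN}\quad\text{for at least }3B/4\text{ values of }b.\tag{11}$$
So the support of $x$ has at least $3B/4$ profiles. If $x$ is an equal weight average of $K$ profiles, then each positive $p_b$ is at least $1/K$, and $K>BN/2$.

Next take an algorithm with expected cost at most $q$ and success probability at least $1/2$. Let it finish by querying every profile in the support of its output. It then makes at most $q$ queries in expectation. By (11), the expected number of states $(b,s_b)$ that it queries is at least $3B/8$.

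The flows $F[\rho_\omega]$ are not random, so a query in stratum $b$ can be answered with one probe of $X_b$. Let $q_b$ be the expected number of such queries. Apply Lemma 3 to stratum $b$, treating the other strata as part of the algorithm's coins. Summing over $b$ gives
$$\frac{3B}8\le\frac{2(k+1)}N\sum_bq_b+\frac B8,\qquad\text{and so}\qquad q\ge\frac{BN}{8(k+1)}.\tag{12}$$

It remains to choose $B$ and $N$. Put $R=1/(132(2L)^4\varepsilon)$. If $R<2$, then $\varepsilon^{-2}=O(L^8)$ and the theorem is trivial for small $c$. Otherwise let $B$ be the largest power of $2$ with
$$B\le\max\bigl\{1,\ \min\{n/(4L),\,R^2/4\}\bigr\},$$
and let $N$ be the largest power of $2$ with $N\le R/\sqrt B$.

Then $N\ge2$ and $BN\le R^2\le\varepsilon^{-2}$. So $h\le2L$, and the second condition in (10) holds. If $B\ge2$, then $2Bh\le4LB\le n$. If $B=1$, then $2h\le2L\le n$, because $N\le1/\varepsilon$ and $\varepsilon\ge2^{-n/2}$. So the first condition holds too.

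For an absolute constant $c'>0$, these choices give
$$B\ge c'\min\{n,\varepsilon^{-2}\}/L^8\qquad\text{and}\qquad BN\ge\sqrt B\,R/2\ge c'U/L^8.$$
Part (a) now follows from (12), and part (b) from the two consequences of (11). ∎

### A.3 Proof of Theorem 5.1

Both parts use a single pair $(s,X)$ from Lemma 3, on states $v\in\{0,1\}^k$, with $N=2^k$. Both also use three extra players, the *referees*, whose actions do not affect the state. Draw $z$ uniformly from $\{0,1\}^3$, independently of everything else. Referee $j$ has payoff
$$1\{v=s\text{ and referee }j\text{ plays }z_j\}.$$
Every $\varepsilon$-CE therefore satisfies
$$x(v=s,\ \text{referee }j\text{ does not play }z_j)\le\varepsilon.\tag{13}$$

Suppose that the movers, chosen without reference to $z$, have two properties.

(i) Their part of a query at state $v$ is determined by $X(v,\cdot)$.

(ii) Every $\varepsilon$-CE has $x(v=s)>2\varepsilon$.

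By (13) and (ii), $z_j$ is the strict majority action of referee $j$ under $x(\cdot\mid v=s)$. So a correct output, together with $s$, determines $z$.

Compare the algorithm's run with its run, using the same coins, on the game in which the referees' payoffs are identically zero. The two runs agree unless a profile with $v=s$ is queried. The second run and $s$ are jointly independent of $z$. Thus the algorithm succeeds without such a query with probability at most $1/8$. If it makes $q$ expected queries, then (i) and Lemma 3 give
$$\frac12\le\frac{2(k+1)q}N+\frac18+\frac18,\qquad\text{and so}\qquad q\ge\frac N{8(k+1)}.\tag{14}$$
It remains to arrange (i) and (ii).

*Part (a).* Install the flow $f=F[1/N-1_0]-X$ with $A=33k^3$. With the referees this uses $k+3$ players, and (i) holds. Since $\operatorname{div}f=1/N-1_s$, inequality (9) gives
$$x(v=s)\ge\frac1N-66k^4\varepsilon\ge\frac1{2N}>2\varepsilon.$$
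This is (ii), so (14) applies. For the exact case take $k=n-3$.

*Part (b).* Here $\varepsilon=0$, so (8) says that $\mathbb E_x\varphi\le0$ for each mover. These inequalities can be added with any positive weights. A mover whose function takes values in $\{0,\pm1\}$ has payoffs in $\{0,1\}$, as do the referees.

Let $J=2^\ell$ be the smallest power of $2$ with $J\ge32k^3$. Extend the state to $(v,t)$ with $t\in\{0,1\}^\ell$, and identify $t$ with a number in $\{1,\dots,J\}$. We use three sets of movers.

The first set forces mass onto $v=0$. For $\rho=1/N-1_0$, the formula in Lemma 2 gives
$$F[\rho](v,j)=2^{-j}(2v_j-1)\,1\{v_{j+1}=\dots=v_k=0\}.$$
Take $k$ movers with functions $2^jF[\rho](v,j)\in\{0,\pm1\}$. Adding their inequalities with weights $2^{-j}$ gives $\mathbb E_x\rho\le0$, that is,
$$x(v=0)\ge1/N.\tag{15}$$

The second set spreads the flow $-X$ over the $J$ copies of the cube. It has $k$ movers, with directions $j=1,\dots,k$ and functions
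$$\varphi_j(v,t)=-\operatorname{sign}(X(v,j))\,1\{t\le|X(v,j)|\}.$$
Their sum $\psi=\sum_j\varphi_j$ takes integer values in $[-k,k]$ and satisfies $\mathbb E_x\psi\le0$. Its average over $t$ is
$$\bar\psi(v)=-\frac{\operatorname{div}X(v)}J=\frac{1_0(v)-1_s(v)}J.$$

The third set evens out $\psi$ across the copies. For each $v$, let $G_v=F[\bar\psi(v)-\psi(v,\cdot)]$, a flow on the $t$-cube. By the formula in Lemma 2, $JG_v$ takes integer values of magnitude at most $kJ$. For each direction $j$ of the $t$-cube and each $0\le i\le\log_2(kJ)$, take a mover with function
$$\operatorname{sign}(G_v(t,j))\times\bigl(\text{binary digit }i\text{ of }J|G_v(t,j)|\bigr).$$
This function lies in $\{0,\pm1\}$ and is antisymmetric in $t_j$. Adding the inequalities with weights $2^i/J$ gives $\mathbb E_x(\bar\psi-\psi)\le0$.

The second and third sets together give $\mathbb E_x\bar\psi\le0$. With (15), this yields
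$$x(v=s)\ge x(v=0)\ge1/N>0,$$
which is (ii). Every mover's function at $(v,t)$ is determined by $X(v,\cdot)$, which is (i).

The number of players is at most $2k+\ell(1+\log_2(kJ))+3=2k+O(\log^2k)$. Given $n$, we may therefore take $k=n/2-O(\log^2n)$, and (14) proves part (b). ∎
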